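\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{{\mathbb F}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Rs}[1]{R_{{\rm sum},#1}}
\newcommand{\Rsep}{R_{\rm sep}}

\begin{document}
\title[Interactive computation of the modulo-two sum]{Interactive Computation of the
Modulo-Two Sum in a Collocated Network with Side Information at the Sink}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ma, Ishwar, and Gupta (2012) found the rates needed to compute a function in a collocated
network when all the observations are independent. We study a network with one dependent
observation: $m$ terminals hold independent binary sources, and a silent sink sees their
modulo-two sum through a symmetric channel and has to recover it. We determine the minimum
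sum-rate for every number of rounds $r\ge2$. The answer is exact if at least one source is
unbiased, and is within one bit, for all $m$, otherwise. For the binary symmetric channel we
also find the one-round rate, exactly if the first speaker is unbiased and within one bit
otherwise. This gives the sum-rate for a family of multiterminal K\"orner--Marton problems
with biased sources. The second round can reduce the rate by an unbounded factor, and the
optimum can exceed the cut-set bound by an unbounded factor. Finally, for identically
distributed sources on $\F_2^k$ and additive noise, we prove that linear codes attain the
optimal one-round rate per terminal as $m\to\infty$.
\end{abstract}
\maketitle

\section{Introduction}
Two kinds of codes are known to reduce the cost of distributed computation. The first kind
quantizes the sources to auxiliary random variables. Such codes are optimal for a decoder
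with side information \cite{OR01}, for two interacting terminals \cite{MI11}, and for
collocated networks with independent sources \cite{MIG12}. Gulcu and Barg \cite{GB14}
implemented them with polar codes in the last two settings. The second kind is algebraic.
K\"orner and Marton \cite{KM79} showed that the modulo-two sum of a doubly symmetric pair of
sources is best computed by letting both terminals apply the same linear map.

As soon as a collocated network contains dependent observations, both kinds of codes are
available, and the converse of \cite{MIG12} no longer applies. The difficulty is already
present without interaction. Ahlswede and Han \cite{AH83} combined quantization with linear
codes for the modulo-two sum of biased sources. Nair and Wang \cite{NW20} proved lower
bounds for two encoders that improve on the cut-set bound and are tight for some sources.
For two encoders and a receiver with side information, the bounds of Sefidgaran and
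Tchamkerten \cite{ST11} meet when the function is partially invertible or the sources are
independent given the side information. With interaction, a lower bound must also cover
codes whose algebraic structure is chosen in the course of the conversation.

In this paper we prove a tight bound of this kind. We keep the network of
\cite{MIG12,GB14}, in which $m$ terminals with independent sources broadcast in turn and the
sink only listens. The sources are binary, and the sink wants their modulo-two sum. Without
side information it has to download all the data. We give it a noisy copy of the sum,
observed through a symmetric channel of capacity $1-\epsilon$. Given this observation the
sources are dependent, and a common linear code solves the problem with $\epsilon$ bits per
terminal.

We show that a terminal with a Bernoulli$(p)$ source, $p\le1/2$, can do better if
$p<p^*=1-2^{-\epsilon}$, and that it saves the divergence $D(p\|p^*)$. In the first round
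each such terminal announces a set of positions that contains its ones. In the second round
the terminals use a linear code fitted to all the announced sets at once. The ingredients are
those of \cite{AH83}, but the code now depends on what the terminals have heard. Both rounds
can be carried out with polar codes. Our main result, Theorem~\ref{thm:main}, says that if one
of the sources is unbiased, no protocol has a smaller sum-rate, whatever its number of rounds.
For arbitrary biases, no protocol saves more than one further bit in the whole network.

The converse treats the block of one terminal as additive noise acting on the sum of other
blocks. Given the messages, this noise is arbitrary apart from its average weight. The sum on
which it acts must be decodable from the side information, and hence from random erasures. We
prove an entropy inequality, Proposition~\ref{prop:key}, that bounds the equivocation under
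any independent additive noise by the equivocation under erasures. It is derived from an
inequality of Samorodnitsky \cite{Sam20}, whose earlier uses include bounds on the weight
distribution and error probability of linear codes \cite{Sam20,HSS21}. Our inequality needs
no linearity, and its constant matches the two-round scheme.

The results are stated in Sect.~\ref{sect:problem}, and the main one is proved in
Sect.~\ref{sect:interactive}. In Sect.~\ref{sect:one} we treat a single round when the side
information comes from a binary symmetric channel, and deduce the sum-rate of the
corresponding K\"orner--Marton problem. There we also consider identically distributed sources
on $\F_2^k$. Using the theorem of Gowers, Green, Manners, and Tao \cite{GGMT}, we show that
linear codes are asymptotically optimal for one round in a large network.

Throughout, the holder of the dependent observation is silent or speaks last. We do not
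solve the problem in which it joins the conversation, nor the two-encoder K\"orner--Marton
problem for general sources.

\section{Problem statement}\label{sect:problem}
\subsection{Collocated networks with side information}
Logarithms are binary, $h$ is the binary entropy function, and $D(p\|q)$ is the divergence
between Bernoulli distributions. A bar denotes a block of $N$ independent copies of a random
variable, and $|v|$ is the Hamming weight. Binary variables are added modulo two.

Terminal $j\in[m]$ observes $\bar X^j$, where $X^1,\dots,X^m$ are independent and
$X^j\sim\text{Ber}(p_j)$. Since a source can be complemented, we assume that $0<p_j\le1/2$.
The sink has to compute $\bar Z$ and observes $\bar Y$, where
\[
Z=X^1+\dots+X^m,\qquad Y=(Z+B,\Theta).
\]
The pair $(B,\Theta)$ is independent of the sources, $\Theta$ takes finitely many values in
$[0,1/2]$, and $\Pr\{B=1|\Theta\}=\Theta$. Up to equivalence, this describes all binary-input
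symmetric channels with finite output. A constant $\Theta=\beta$ gives the binary symmetric
channel BSC$(\beta)$, and $\Theta\in\{0,1/2\}$ gives the erasure channel. We put
\[
\epsilon=H(B|\Theta)=\E\,h(\Theta)
\]
and assume that $0<\epsilon<1$.

\begin{defn}
An $r$-round code of blocklength $N$ produces $t=rm$ messages $M_i\in{\mathcal M}_i$. The
message $M_i$ is a function of $M_1,\dots,M_{i-1}$ and $\bar X^j$, where
$j=((i-1)\bmod m)+1$. The sink estimates $\bar Z$ from $\bar Y$ and the transcript
$T=(M_1,\dots,M_t)$.
\end{defn}

\begin{defn}
A sum-rate $R$ is achievable in $r$ rounds if for every $\eta>0$ and all large $N$ there is an
$r$-round code with $\sum_i\log|{\mathcal M}_i|\le N(R+\eta)$ whose estimate differs from
$\bar Z$ with probability at most $\eta$.
\end{defn}

Let $\Rs{r}$ be the least such $R$, and let $\Rs{\infty}=\inf_r\Rs{r}$. Let $\Rsep$ be the
least sum-rate for separate encoders, that is, for one-round codes in which $M_j$ depends only
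on $\bar X^j$. Thus $\Rs{\infty}\le\Rs2\le\Rs1\le\Rsep$.

\subsection{Main results}
Let $p^*=1-2^{-\epsilon}\in(0,1/2)$ and define
\begin{equation}\label{eq:phi}
\phi(p)=\begin{cases}
\epsilon-D(p\|p^*)=h(p)-p\log\dfrac{1-p^*}{p^*},& 0<p<p^*,\\[.08in]
\epsilon,& p^*\le p\le 1/2.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
For every $m\ge1$,
\[
\sum_{j=1}^m\phi(p_j)-\Big(1-\max_j h(p_j)\Big)\le\Rs{\infty}\le\Rs2\le\sum_{j=1}^m\phi(p_j).
\]
In particular, if $p_j=1/2$ for some $j$, then $\Rs{r}=\sum_j\phi(p_j)$ for all
$2\le r\le\infty$.
\end{theorem}

\begin{theorem}\label{thm:one}
If the side information comes from {\rm BSC}$(\beta)$, so that $\epsilon=h(\beta)$, then
\[
\sum_{j=1}^m\min\{h(p_j),\epsilon\}-\big(1-h(p_1)\big)\le\Rs1\le\Rsep\le
\sum_{j=1}^m\min\{h(p_j),\epsilon\}.
\]
In particular, equality holds throughout if $p_1=1/2$.
\end{theorem}

By \eqref{eq:phi}, $\phi(p)<\min\{h(p),\epsilon\}$ whenever $p<p^*$, so the two answers are
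different. They can be restated for dependent sources and a sink that observes nothing.

\begin{corollary}\label{cor:km}
Let $p_1=1/2$ and $B\sim\text{\rm Ber}(\beta)$, $0<\beta<1/2$. Add Terminal $0$ with the
source $X^0=X^1+\dots+X^m+B$. Suppose that a sink without side information has to compute
$X^0+X^1+\dots+X^m$.

(i) With $m+1$ separate encoders, the minimum sum-rate is
$h(\beta)+\sum_{j=1}^m\min\{h(p_j),h(\beta)\}$.

(ii) If Terminals $1,\dots,m$ broadcast for $r\ge2$ rounds and Terminal $0$ then broadcasts
once, the minimum sum-rate is $h(\beta)+\sum_{j=1}^m\phi(p_j)$, where $\epsilon=h(\beta)$.
\end{corollary}

The case $m=1$ of part (i) is the sum-rate found in \cite{KM79}.

For the last result, let $X^1,\dots,X^m$ be independent copies of an arbitrary random variable
$X$ on $\F_2^k$. Let $(B,\Theta)$ be any finite-valued pair, independent of the sources, with
$B\in\F_2^k$. Define $Z$, $Y$, and the rates as above, and put
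\begin{equation}\label{eq:ell}
\ell=\inf_{N,\,C}\frac1N\Big[H(\bar X\bmod C)+H(\bar B\,|\,\bar B\bmod C,\bar\Theta)\Big],
\end{equation}
where $C$ ranges over the subspaces of $\F_2^{kN}$.

\begin{theorem}\label{thm:linear}
In this setting, for $m\ge2$,
\[
\ell-\frac{26k}{\log m}-\frac{k}{\sqrt m}\le\frac{\Rs1}{m}\le\frac{\Rsep}{m}\le\ell .
\]
The rate $\ell$ per terminal is approached by codes in which all the terminals apply the same
$\F_2$-linear map.
\end{theorem}

\section{Preliminaries on equivocation}
\subsection{Sums of independent vectors}
This subsection applies to sources on $\F_2^k$ for any $k$. For independent random vectors
$U,V,W$, the data processing inequality $I(U;U+V+W)\le I(U;U+V)$ gives the
Kaimanovich--Vershik inequality \cite{KV83}
\begin{equation}\label{eq:kv}
H(U+V+W)-H(V+W)\le H(U+V)-H(V).
\end{equation}

For a random block $V$ independent of $(\bar B,\bar\Theta)$, define its equivocation
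\begin{equation}\label{eq:e}
e(V)=H(V|V+\bar B,\bar\Theta)=H(V)+H(\bar B|\bar\Theta)-H(V+\bar B|\bar\Theta).
\end{equation}
If $V$ and $W$ are independent, then
\begin{equation}\label{eq:mono}
e(V)\le e(V+W)\le e(V)+H(V+W)-H(V).
\end{equation}
The first inequality follows by conditioning on $W$. The second follows from \eqref{eq:e},
because $H(V+W+\bar B|\bar\Theta)\ge H(V+\bar B|\bar\Theta)$. We write $e(V|T)$ for the average
over $\tau$ of the equivocation of the conditional distribution of $V$ given $T=\tau$.

Now consider any code. The set of inputs that produce a given transcript is a Cartesian
product, since each message constrains only the block of its sender. Therefore the blocks
$\bar X^1,\dots,\bar X^m$ remain independent given $T$. Put
\[
S^0=0,\qquad S^j=\bar X^1+\dots+\bar X^j .
\]
Because the sink is silent, $(\bar B,\bar\Theta)$ is independent of the sources and $T$ taken
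together. From \eqref{eq:mono} and Fano's inequality we obtain
\begin{equation}\label{eq:fano}
e(S^j|T)\le e(\bar Z|T)=H(\bar Z|\bar Y,T)\le N\gamma,\qquad 0\le j\le m,
\end{equation}
where $\gamma\to0$ as $N\to\infty$ and the error probability tends to zero.

\subsection{Erasures}
Let $k=1$. For $0<\lambda\le1$, let $E_\lambda$ be a random subset of $[N]$ that contains each
index independently with probability $\lambda$. For a random vector $S$ in $\F_2^N$ put
\[
a_\lambda(S)=\sum_{E\subseteq[N]}\Pr\{E_\lambda=E\}\,H(S|S_{E^c}),
\]
where $S_{E^c}$ consists of the coordinates outside $E$. This is the equivocation of $S$ on the
erasure channel.

We need two known facts. The first expresses that the erasure channel is the most capable among
binary-input symmetric channels of a given capacity; see \cite{GNSW13}.

\begin{lemma}\label{l:capable}
If $\epsilon\le\lambda\le1$, then $a_\lambda(S)\le e(S)+N(\lambda-\epsilon)$.
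\end{lemma}

The second is the $\ell_\infty$ case of Samorodnitsky's inequality \cite{Sam20}. For
$g:\F_2^N\to[0,\infty)$ and $E\subseteq[N]$ let
\[
\mu_E(g)=\max_{y}\sum_{v:\,v_{E^c}=y}g(v).
\]

\begin{lemma}\label{l:sam}
If $0<\lambda\le1$ and $\theta=2^\lambda-1$, then
\[
\sum_{v}g(v)\,\theta^{|v|}\le\prod_{E\subseteq[N]}\mu_E(g)^{\Pr\{E_\lambda=E\}}.
\]
\end{lemma}

For completeness, both lemmas are proved in Appendices \ref{app:A} and \ref{app:B}.

\section{The Analysis of the Interactive Problem}\label{sect:interactive}
In this section we prove Theorem~\ref{thm:main}. Sections \ref{sect:first} and
\ref{sect:second} describe the two rounds of the scheme. The entropy inequality behind the
converse is proved in Sect.~\ref{sect:key} and applied in Sect.~\ref{sect:converse}.

\subsection{First round of communication}\label{sect:first}
In this round Terminal $j$ announces a set $D_j\subseteq[N]$ that contains the support of
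$\bar X^j$. If $p_j\ge p^*$, then $D_j=[N]$ and nothing is sent.

Suppose that $p=p_j<p^*$. Let $w=\lceil pN+N^{2/3}\rceil$ and $d=\lceil pN/p^*\rceil$, so that
$w\le d\le N$ for large $N$. A uniformly random $d$-subset of $[N]$ contains a given $w$-subset
with probability $\pi=\binom dw/\binom Nw$. A list of $\lceil N/\pi\rceil$ independent
$d$-subsets therefore fails to cover some $w$-subset with probability at most $2^Ne^{-N}<1$. Fix
a list that covers all of them.

With probability tending to one, $|\bar X^j|\le w$. In that case the terminal broadcasts the
index of a set $D_j$ in the list that contains its support. The rate of this message tends to
\begin{equation}\label{eq:first}
h(p)-\frac p{p^*}\,h(p^*).
\end{equation}

\subsection{Second round and the computation of the sum}\label{sect:second}
Fix $\eta>0$. By the linear form of the Slepian--Wolf theorem \cite{Csi82}, there are linear maps
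$L_n:\F_2^n\to\F_2^{\lceil n(\epsilon+\eta)\rceil}$ such that $n$ copies of $B$ can be recovered
from their image under $L_n$ and the corresponding copies of $\Theta$, with error probability
tending to zero as $n\to\infty$.

Call two positions equivalent if they belong to the same sets among $D_1,\dots,D_m$. There are at
most $2^m$ classes, and all the parties know them. To a class $K$ assign the map $L_{|K|}$ if
$|K|\ge\sqrt N$, and the identity map otherwise. For every class $K\subseteq D_j$, Terminal $j$
broadcasts the image of $\bar X^j_K$ under the assigned map. On the remaining classes its block
is zero. The message can be padded to a fixed length of at most
\begin{equation}\label{eq:second}
(\epsilon+\eta)|D_j|+2^m(\sqrt N+1).
\end{equation}

For each class the sink adds the images it has received and obtains the image of $\bar Z_K$.
Since it knows $\bar Z+\bar B$, it also obtains the image of $\bar B_K$. The classes are
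independent of $(\bar B,\bar\Theta)$. Hence the sink recovers $\bar B$, and then $\bar Z$, with
probability tending to one.

Let $N\to\infty$ and then $\eta\to0$. A terminal with $p_j\ge p^*$ uses the rate $\epsilon$. By
\eqref{eq:first} and \eqref{eq:second}, a terminal with $p=p_j<p^*$ uses the rate
\[
h(p)-\frac p{p^*}\big(h(p^*)-\epsilon\big)=h(p)-p\log\frac{1-p^*}{p^*},
\]
where we substituted $\epsilon=-\log(1-p^*)$. This proves that $\Rs2\le\sum_j\phi(p_j)$.

\vspace*{.05in}
{\em Remark:} The scheme has a polar-coded version. For $p_j<p^*$ define a binary auxiliary
variable $U^j$ by $\Pr\{U^j=1|X^j=1\}=1$ and $\Pr\{U^j=1\}=p_j/p^*$. Then $I(X^j;U^j)$ equals
\eqref{eq:first}. The collocated protocol of \cite{GB14}, which uses shared randomness, conveys
$\bar U^j$ at this rate with vanishing error in total variation, and the support of $\bar U^j$
serves as $D_j$. In the second round each class is cut into pieces whose length is a power of two
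of order $\sqrt N$, and source polarization \cite{Ari10} supplies the linear maps. For fixed $m$,
encoding and decoding take $O(N\log N)$ operations.

\subsection{From erasures to arbitrary additive noise}\label{sect:key}
For a linear code, all received words with a given erasure pattern leave the same number of
candidate codewords, so the maxima in Lemma~\ref{l:sam} are governed by the equivocation. For a
general code this is false. We therefore apply the lemma to a different function, which measures
how well the distribution of $S+V$ accounts for each translate of $S$.

\begin{proposition}\label{prop:key}
Let $S$ and $V$ be independent random vectors in $\F_2^N$ with arbitrary distributions. For every
$0<\lambda\le1$,
\begin{equation}\label{eq:key}
H(S|S+V)\le a_\lambda(S)+\E|V|\,\log\frac1{2^\lambda-1}.
\end{equation}
\end{proposition}

\begin{proof}
Put $\theta=2^\lambda-1$. Let $Q$ be the distribution of $S+V$, and let $P_v$ be the distribution
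of $S+v$. Define
\[
g(v)=2^{-D(P_v\|Q)}
\]
for $v$ in the support of $V$, where the divergence is finite, and let $g(v)=0$ elsewhere. Then
$\E\log g(V)=-I(V;S+V)$. Given $S+V$, each of $S$ and $V$ determines the other, so
\[
H(S|S+V)=H(V|S+V)=H(V)+\E\log g(V).
\]
By Jensen's inequality,
\begin{equation}\label{eq:gibbs}
H(S|S+V)+\E|V|\log\theta=\E\log\frac{g(V)\theta^{|V|}}{P_V(V)}
\le\log\sum_v g(v)\theta^{|v|}.
\end{equation}

We claim that for every $E\subseteq[N]$,
\begin{equation}\label{eq:fiber}
\log\mu_E(g)\le H(S|S_{E^c}).
\end{equation}
Let $y$ attain the maximum in the definition of $\mu_E(g)$. Let $V'$ be independent of $S$ and
take each value $v$ with $v_{E^c}=y$ with probability $g(v)/\mu_E(g)$. Then
\begin{align*}
\log\mu_E(g)&=H(V')-\sum_v\Pr\{V'=v\}\,D(P_v\|Q)\\
&\le H(V')-I(V';S+V')\\
&=H(V'|S+V')=H(S|S+V').
\end{align*}
The inequality holds because the average divergence is smallest when $Q$ is replaced by the
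distribution of $S+V'$. Finally, $S+V'$ determines $S_{E^c}$, since $V'_{E^c}=y$ is constant.
Hence $H(S|S+V')\le H(S|S_{E^c})$, which proves \eqref{eq:fiber}.

By Lemma~\ref{l:sam} and \eqref{eq:fiber}, the right-hand side of \eqref{eq:gibbs} is at most
$a_\lambda(S)$. This is \eqref{eq:key}.
\end{proof}

\subsection{The lower bound for any number of rounds}\label{sect:converse}
Consider a code with any number of rounds. The partial sums $S^1,\dots,S^m=\bar Z$ are in
one-to-one correspondence with the blocks of the terminals. The chain rule, applied from $S^m$
downwards, gives
\[
H(\bar X^1,\dots,\bar X^m|T)\le H(\bar Z|T)+\sum_{j=2}^mH(S^{j-1}|S^j,T).
\]
The side information channel has capacity $1-\epsilon$, and its noise is independent of
$(\bar Z,T)$. Therefore
\[
H(\bar Z|T)=I(\bar Z;\bar Y|T)+H(\bar Z|\bar Y,T)\le N(1-\epsilon+\gamma).
\]
Since $H(T)=N\sum_jh(p_j)-H(\bar X^1,\dots,\bar X^m|T)$, we arrive at
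\begin{equation}\label{eq:master}
\frac{H(T)}N\ge\epsilon-\big(1-h(p_1)\big)-\gamma
+\sum_{j=2}^m\Big[h(p_j)-\frac1NH(S^{j-1}|S^j,T)\Big].
\end{equation}

Fix $j\ge2$ and put
\[
s=\max\{p_j,p^*\},\qquad\lambda=\log\frac1{1-s}.
\]
Then $\epsilon\le\lambda\le1$ and $2^\lambda-1=s/(1-s)$. Given $T=\tau$, the vectors $S^{j-1}$ and
$\bar X^j$ are independent, and their sum is $S^j$. Apply Proposition~\ref{prop:key} and
Lemma~\ref{l:capable} to their conditional distributions, and average over $\tau$. The
conditional expected weight of $\bar X^j$ averages to $Np_j$, whatever the protocol does. Using
\eqref{eq:fano}, we obtain
\begin{align*}
\frac1NH(S^{j-1}|S^j,T)&\le\frac1Ne(S^{j-1}|T)+\log\frac1{1-s}-\epsilon+p_j\log\frac{1-s}s\\
&\le\gamma+h(p_j)+D(p_j\|s)-\epsilon\\
&=\gamma+h(p_j)-\phi(p_j).
\end{align*}
Substituting this into \eqref{eq:master} and using $\epsilon\ge\phi(p_1)$, we find
\[
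\frac1N\sum_i\log|{\mathcal M}_i|\ge\frac{H(T)}N\ge\sum_{j=1}^m\phi(p_j)-\big(1-h(p_1)\big)-m\gamma .
\]
The order in which the terminals speak played no role. We may therefore form the partial sums
starting from a terminal with the largest $h(p_j)$. Letting $\gamma\to0$ completes the proof of
Theorem~\ref{thm:main}. \qed

\subsection{An example}\label{sect:example}
Let the side information come from BSC$(\beta)$, and let $p_1=1/2$ and $p_2=\dots=p_m=\beta$. Note
that $\beta<p^*$, because $h(\beta)>-\log(1-\beta)$. Theorems \ref{thm:main} and \ref{thm:one} give
\[
\Rsep=\Rs1=m\,h(\beta),\qquad\Rs2=\Rs{\infty}=h(\beta)+(m-1)\phi(\beta).
\]
The cut-set bound charges Terminal $j$ the entropy of $X^j$ given $Y$ and all the other sources.
For $j\ge2$ this equals $2h(\beta)-h(2\beta(1-\beta))$. The contributions of one biased terminal
are as follows.
\[
\begin{array}{l|c|c}
&\beta=0.11&\beta\to0\\\hline
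\text{one round}&0.500&(1+o(1))\,\beta\log(1/\beta)\\
\text{two or more rounds}&0.360&(1+o(1))\,\beta\log\log(1/\beta)\\
\text{cut-set bound}&0.286&(2+o(1))\,\beta
\end{array}
\]
The middle estimate follows from $\phi(\beta)=h(\beta)+\beta\log(2^{h(\beta)}-1)$ and
$h(\beta)=\beta\log(e/\beta)+O(\beta^2)$. Taking $\beta$ small and then $m$ large, we see that the
second round reduces the sum-rate by an arbitrarily large factor. Further rounds do not reduce it
at all, although it still exceeds the cut-set bound by an arbitrarily large factor.

\section{Networks with One Round of Communication}\label{sect:one}
In a one-round code, write $M_{<j}=(M_1,\dots,M_{j-1})$. Given $M_{<j}$, the block $\bar X^j$ has
its original distribution and is independent of $S^{j-1}$. The later messages are functions of
$M_{<j}$ and $\bar X^j,\dots,\bar X^m$, so they do not change the conditional distribution of
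$S^{j-1}$. Thus \eqref{eq:fano} implies
\begin{equation}\label{eq:past}
e(S^{j-1}|M_{<j})=e(S^{j-1}|T)\le N\gamma .
\end{equation}

\subsection{Binary symmetric side information}
Here the noise that $\bar X^j$ adds to $S^{j-1}$ can be taken to be memoryless, and
Proposition~\ref{prop:key} is replaced by a comparison of two binary symmetric channels.
Comparisons of entropies given one message also underlie the two-encoder bounds of \cite{NW20}.

\begin{proof}[Proof of Theorem \ref{thm:one}]
For the upper bound, each terminal with $h(p_j)<\epsilon$ compresses its block and sends it, and
every other terminal sends $L_N\bar X^j$. The sink computes $L_N\bar Z$ and $L_N\bar B$, and
decodes as in Sect.~\ref{sect:second}.

For the lower bound, let $V$ have independent Ber$(p)$ coordinates, $p\le1/2$, and let $S$ be
independent of $V$. We claim that
\begin{equation}\label{eq:bsc}
H(S|S+V)\le e(S)+N\max\{h(p)-h(\beta),0\}.
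\end{equation}
If $p\le\beta$, then $\bar B$ is distributed as $V$ plus independent noise, and \eqref{eq:bsc} is
the data processing inequality. If $p>\beta$, then $V$ is distributed as $\bar B$ plus independent
noise, so $H(S+V)\ge H(S+\bar B)$. Now \eqref{eq:bsc} follows by comparing
$H(S|S+V)=H(S)+Nh(p)-H(S+V)$ with \eqref{eq:e}.

Applying \eqref{eq:bsc} conditionally on $M_{<j}$ and using \eqref{eq:past}, we get
\[
H(S^{j-1}|S^j,T)\le H(S^{j-1}|S^j,M_{<j})\le N\gamma+N\max\{h(p_j)-\epsilon,0\}.
\]
The $j$th term of the sum in \eqref{eq:master} is therefore at least
$\min\{h(p_j),\epsilon\}-\gamma$. Since $\epsilon\ge\min\{h(p_1),\epsilon\}$, the theorem follows.
\end{proof}

\subsection{Dependent sources}
We now move the dependent observation from the sink to a terminal.

\begin{proof}[Proof of Corollary \ref{cor:km}]
The function to be computed equals $B$. In both cases the messages of Terminals $1,\dots,m$ are
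independent of $\bar B$. By Fano's inequality, the rate of Terminal $0$ is at least $h(\beta)$.

A sink that knew $\bar X^0$ could compute the message of Terminal $0$ by itself, recover $\bar B$,
and find $\bar Z=\bar X^0+\bar B$. Hence the total rate of the other terminals is at least $\Rsep$
in case (i) and at least $\Rs{r}$ in case (ii). Theorems \ref{thm:one} and \ref{thm:main} evaluate
these quantities.

Conversely, to find $\bar B$ in either of our schemes, the sink uses $\bar X^0=\bar Z+\bar B$ only
through linear images of total length $N(h(\beta)+\eta)+o(N)$. Terminal $0$ can send these images.
\end{proof}

\subsection{Larger alphabets}
For general distributions on $\F_2^k$ we have no single-letter formula. We can show, however, that
an arbitrary one-round code for a large network yields a linear code that is almost as good. For
independent $U,V$ let
\[
d[U;V]=H(U+V)-\tfrac12H(U)-\tfrac12H(V),
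\]
and let $U_C$ be uniform on the subspace $C$ and independent of all other variables. We use the
entropy form of Marton's conjecture.

\begin{theorem}[{\cite[Theorem 1.8]{GGMT}}]\label{thm:pfr}
For any independent random vectors $A,A'$ in $\F_2^n$ there is a subspace $C$ such that
$d[A;U_C]\le6\,d[A;A']$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
For the upper bound, fix $N$ and $C$ in \eqref{eq:ell} and code over many blocks. Each terminal
sends a linear compression of its sequence of cosets $\bar X^j\bmod C$. It also sends the image of
its data under a common linear Slepian--Wolf map, designed for $\bar B$ with side information
$(\bar B\bmod C,\bar\Theta)$. From the first parts the sink finds $\bar Z\bmod C$ and hence
$\bar B\bmod C$. From the second parts it then finds $\bar B$ and $\bar Z$.

For the lower bound, consider a one-round code and an integer $J\ge1$. Fix $j$ and a value of
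$M_{<j}$, and condition on this value. Write $S,V,M$ for $S^{j-1},\bar X^j,M_j$. Then $(V,M)$ is
independent of $S$, and $V$ is distributed as $\bar X$. Put
\[
\Delta=H(S+V|M)-H(S)\ge0 .
\]
For every subspace $C$ we have $e(U_C)=H(\bar B|\bar B\bmod C,\bar\Theta)$. By \eqref{eq:ell},
\begin{equation}\label{eq:anyC}
H(M)\ge I(V\bmod C;M)\ge N\ell-H(V\bmod C|M)-e(U_C).
\end{equation}
We will choose $C$ so that the last two terms are small.

Let $(V_1,M'_1),(V_2,M'_2),\dots$ be fresh independent copies of $(V,M)$, and let
\[
F(n)=H(V_1+\dots+V_n|M'_1,\dots,M'_n).
\]
The function $F$ is nondecreasing and takes values in $[0,kN]$. Hence there is
$n\in\{1,2,4,\dots,2^{J-1}\}$ such that
\begin{equation}\label{eq:double}
F(n+1)-F(n)\le F(2n)-F(n)\le kN/J .
\end{equation}
For each value $\omega$ of $(M'_1,\dots,M'_{2n})$, let $A$ and $A'$ denote $V_1+\dots+V_n$ and
$V_{n+1}+\dots+V_{2n}$ conditioned on $\omega$. They are independent, and
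$\E_\omega d[A;A']=F(2n)-F(n)$. Let $C=C(\omega)$ be given by Theorem~\ref{thm:pfr}, and put
\[
b_1=H(A+U_C)-H(U_C),\qquad b_2=H(A+U_C)-H(A).
\]
Then $b_1+b_2=2d[A;U_C]$, so
\begin{equation}\label{eq:b}
\E_\omega(b_1+b_2)\le12kN/J .
\end{equation}

The pair $(V,M)$ is independent of $\omega$ and $A$. By \eqref{eq:kv},
\begin{align*}
H(V\bmod C|M)&=H(V+U_C|M)-H(U_C)\\
&\le H(V+A+U_C|M)-H(U_C)\\
&\le H(V+A|M)-H(A)+b_1 .
\end{align*}
The difference $H(V+A|M)-H(A)$ averages to $F(n+1)-F(n)$. Next, two applications of
\eqref{eq:mono} give
\[
e(U_C)\le e(A)+b_2\le e(S)+H(S+A)-H(S)+b_2 .
\]
Adding the $n$ summands of $A$ one at a time and using \eqref{eq:kv}, we see that $H(S+A)-H(S)$
averages to at most $n\Delta$. Averaging \eqref{eq:anyC} over $\omega$ and using \eqref{eq:double}
and \eqref{eq:b}, we conclude that
\[
H(M)\ge N\ell-13kN/J-2^{J-1}\Delta-e(S).
\]

Now average over $M_{<j}$ and sum over $j$. The average of $\Delta$ is
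$H(S^j|M_{<j+1})-H(S^{j-1}|M_{<j})$, and these differences add up to $H(\bar Z|T)\le kN$. With
\eqref{eq:past} this yields
\[
\frac{H(T)}{N}\ge m\ell-\frac{13km}J-2^{J-1}k-m\gamma .
\]
It remains to take $J=\lceil\frac12\log m\rceil$ and let $\gamma\to0$.
\end{proof}

\section{Conclusion}
We have found the minimum sum-rate for computing the modulo-two sum of independent binary sources
at a silent sink with symmetric side information. The result is exact when one source is unbiased
and holds within one bit in general. It is attained by one round of quantization followed by one
round of linear coding.

The silence of the sink matters. If the side information comes from an erasure channel and the
sink may announce the erased positions, the sum-rate $h(\epsilon)+\epsilon\sum_jh(p_j)$ is
achievable. This is below the lower bound of Theorem~\ref{thm:main} when, for instance, all the
$p_j$ equal some $p\in[p^*,1/2)$ and $m$ is large. For the binary symmetric channel, the optimal
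rate with a speaking sink remains open. So does the exact rate with a silent sink when every
source is biased.

\appendix
\section{Proof of Lemma \ref{l:capable}}\label{app:A}
Let $q*\beta=q(1-\beta)+(1-q)\beta$. The function $u\mapsto h(h^{-1}(u)*\beta)$ is convex on
$[0,1]$ \cite{WZ73}, and its values at the endpoints are $h(\beta)$ and $1$. Hence
$h(q*\beta)-h(\beta)\le(1-h(\beta))h(q)$ for all $q$. Averaging over $\beta=\Theta$, we find that
every binary $W$ independent of $(B,\Theta)$ satisfies
\begin{equation}\label{eq:single}
I(W;W+B,\Theta)\le(1-\epsilon)H(W).
\end{equation}

Let $Y_i=(S_i+B_i,\Theta_i)$, and let $Y_i'$ be the result of erasing $S_i$ with probability
$\epsilon$, all the channel noises being independent. Put
$O_i=(Y'_1,\dots,Y'_{i-1},Y_{i+1},\dots,Y_N)$. Applying \eqref{eq:single} conditionally on $O_i$,
we obtain
\begin{align*}
H(S|O_i,Y_i')&=H(S|O_i)-(1-\epsilon)H(S_i|O_i)\\
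&\le H(S|O_i)-I(S_i;Y_i|O_i)=H(S|O_i,Y_i).
\end{align*}
The collection $(O_i,Y_i')$ is the same as $(O_{i+1},Y_{i+1})$. Chaining these inequalities for
$i=1,\dots,N$ gives $a_\epsilon(S)\le e(S)$.

For $\lambda\ge\epsilon$, couple the erasure sets so that $E_\epsilon\subseteq E_\lambda$. If
$E\subseteq E'$, then $H(S|S_{E'^c})\le H(S|S_{E^c})+|E'\setminus E|$. Taking expectations, we get
$a_\lambda(S)\le a_\epsilon(S)+N(\lambda-\epsilon)$. \qed

\section{Proof of Lemma \ref{l:sam}}\label{app:B}
The concave function $(1+x)^\lambda$ agrees with $1+\theta x$ at $x=0$ and $x=1$, so
$1+\theta x\le(1+x)^\lambda$ on $[0,1]$. Since $\theta\le1$, it follows that for all
$G_0,G_1\ge0$,
\begin{equation}\label{eq:twopoint}
\begin{aligned}
G_0+\theta G_1&\le\max\{G_0,G_1\}+\theta\min\{G_0,G_1\}\\
&\le(G_0+G_1)^\lambda\max\{G_0,G_1\}^{1-\lambda}.
\end{aligned}
\end{equation}

We use induction on $N$, the case $N=0$ being an equality. For $b\in\{0,1\}$ and
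$u\in\F_2^{N-1}$ put $g_b(u)=g(u,b)$ and $G_b=\sum_ug_b(u)\theta^{|u|}$. The sum to be bounded is
$G_0+\theta G_1$. For $E\subseteq[N-1]$ we have
\[
\mu_E(g_0+g_1)=\mu_{E\cup\{N\}}(g),\qquad\mu_E(g_b)\le\mu_E(g).
\]
Let $\pi(E)=\lambda^{|E|}(1-\lambda)^{N-1-|E|}$. The induction hypothesis, applied to $g_0+g_1$,
$g_0$, and $g_1$, gives
\[
G_0+G_1\le\prod_{E\subseteq[N-1]}\mu_{E\cup\{N\}}(g)^{\pi(E)},\qquad
\max\{G_0,G_1\}\le\prod_{E\subseteq[N-1]}\mu_E(g)^{\pi(E)}.
\]
Substituting these bounds into \eqref{eq:twopoint} completes the induction. \qed

\end{document}
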